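# Exactly when does ambiguity fade away?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which sets of models guarantee that a Bayesian with multiple priors eventually stops perceiving ambiguity, however badly the models fit the data? For exponential families, ambiguity is known to fade away if the maximum likelihood estimate stays in the prior support (Massari and Newton, 2019). We drop both the exponential family and the condition on the estimate, and obtain a necessary and sufficient condition on the support: the geometric mean of any two of its densities must lie below one of its densities. When the condition fails, every full-support prior belongs to a finite set of nearly identical priors for which ambiguity is permanent on some path.

*Keywords*: Ambiguity, multiple priors, merging of opinions, misspecified learning.

*JEL Classification*: D81, D83, C11

## 1 Introduction

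Multiple priors are used to explain portfolio choice (Garlappi et al., 2006), limits to trade (Kajii and Ui, 2006) and search behavior (Nishimura and Ozaki, 2004). Such explanations apply to experienced decision-makers only if ambiguity survives learning. This paper characterizes the sets of models for which it can survive.

Marinacci (2002) shows that ambiguity disappears when the true model is among those considered. Marinacci and Massari (2019) allow for misspecification with finitely many models. Massari and Newton (2019) treat a continuum of models and make no reference to a true one. Their Theorem 1 assumes an exponential family and a compact set of priors with differentiable densities, bounded above and away from zero on a common set. It concludes that ambiguity fades away on the paths whose maximum likelihood estimate is eventually unique and in that set. This leaves open what happens for other families, and when the data point to a parameter that the priors exclude.

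We show that one property of the support settles both questions. Call a model a *compromise* between two others if it gives every observation at least the geometric mean of their likelihoods. Ambiguity fades away for all compact sets of full-support priors, on all paths satisfying two conditions unrelated to goodness of fit, if and only if any two models in the support have a compromise in the support (Theorem 1). The support may be infinite-dimensional, and the priors may be mutually singular. If some pair has no compromise, then no choice of prior helps. Along a suitable path, the prior and finitely many of its one-observation updates disagree by a fixed amount at every late date. With a compact state space, strict compromise is necessary and sufficient for ambiguity to fade away on all paths without exception (Theorem 2). For exponential families we also find the exact replacement for the condition on the estimate, a sharp rate, and the stationary processes under which ambiguity fades away on average.

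The closest statistical results are the pathwise bounds of Diaconis and Freedman (1990) and Fudenberg et al. (2023). The latter extend Berk (1966) by showing that posteriors concentrate, uniformly over paths, on the models that nearly maximize the likelihood. Jin (2026) studies selection among equally good parameters. Concentration near a set of maximizers does not by itself decide whether different priors come to agree. Our sufficiency proofs use the standard concentration argument, and the main work lies in the converses.

The compromise property is familiar elsewhere. It says that the log-likelihood is concavelike in the sense of Fan (1953), or that the set of superpredictions is convex (Kalnishkan and Vyugin, 2008). Links between convexity and uniqueness of best approximations are also well known (Mendelson, 2008; Bauschke et al., 2009; van Erven et al., 2015). However, a tie between best approximations need not keep a given prior undecided, because the prior or lower-order terms of the likelihood may break the tie. We construct a path that keeps the posterior undecided whatever the prior.

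For applications, the result says that the shape of the support matters. An investor who treats returns as Gaussian with known covariance loses her ambiguity on every path with bounded sample mean exactly when her set of possible means is convex. If she treats returns as Cauchy, even an interval of possible locations leaves room for permanent ambiguity.

Our analysis assumes a compact support and positive densities, so it excludes the boundary of the multinomial simplex. The decision-maker's models are iid, except in Corollary 2, which treats finite Markov chains on paths that use every transition with positive frequency.

## 2 Probabilities

Observations take values in a Polish space $X$, equipped with a $\sigma$-finite Borel measure $\rho$ that is positive on nonempty open sets. A path is a sequence $x^\infty=(x_1,x_2,\dots)$. The decision-maker considers a family $\mathcal M=\{P_\theta:\theta\in\Theta\}$. Under $P_\theta$, observations are iid with density $p_\theta$ with respect to $\rho$. We write
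$$\ell_\theta(x):=\log p_\theta(x),\qquad L_t(\theta):=\sum_{s\le t}\ell_\theta(x_s).$$

The set $\Delta\Theta$ of Borel probabilities on $\Theta$ carries the weak topology, and $\mathcal C\subseteq\Delta\Theta$ is the set of priors. The posterior of $\mu$ at date $t$ is $d\mu_t\propto e^{L_t}d\mu$. For $\nu\in\Delta\Theta$, the predictive density and the update after one observation $z$ are
$$p_\nu(x):=\int p_\theta(x)\,d\nu,\qquad d\nu^z:=\frac{p_\theta(z)}{p_\nu(z)}\,d\nu .$$
Updates commute, so $(\mu^z)_t=(\mu_t)^z$.

## 3 Decisions

An act $\alpha$ assigns a consequence to the next observation, and consequences are ranked by a bounded utility $u$. At date $t$, the act has the set of expected utilities
$$\left\{\int_X u(\alpha(x))\,p_{\mu_t}(x)\,d\rho:\ \mu\in\mathcal C\right\}.$$
When this set has a small diameter, all criteria that select a value between its extremes nearly agree.

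## 4 Long-run ambiguity

We use the definition of Massari and Newton (2019). Here $\|\cdot\|_1$ is the norm of $L^1(\rho)$.

**Definition 1.** *The ambiguity at date $t$ is*
$$A_t:=\sup_{\mu',\mu''\in\mathcal C}\|p_{\mu'_t}-p_{\mu''_t}\|_1 .$$
*Ambiguity fades away on a path if $A_t\to0$ along it.*

Over all bets with utilities $0$ and $1$, the supremum of the diameter in Section 3 is $A_t/2$. A lower bound on $A_t$ is therefore a lower bound on disagreement about the value of some bet.

## 5 Main result

**Definition 2.** *The learning problem is **admissible** if*

***B1:*** *$\Theta$ is a compact metric space, $(\theta,x)\mapsto p_\theta(x)$ is positive and continuous, and distinct parameters have distinct densities;*

***B2:*** *$\mathcal C$ is compact and each of its members has support $\Theta$.*

We maintain B1 throughout, and call $\mathcal C$ admissible if it satisfies B2. Let $\lambda_t:=(L_t-\max_\Theta L_t)/t$.

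**Definition 3.** *A path is **stable** if the functions $\lambda_t$ are uniformly bounded and equicontinuous on $\Theta$. It is **rich** if it visits every nonempty open subset of $X$ with positive lower frequency.*

Neither condition asks the models to fit the data. Every path in a compact subset of $X$ is stable. In an exponential family, so is every path on which the average sufficient statistic is bounded. By the law of large numbers, almost every path of an iid process with full support is stable and rich, provided that $\max_\theta\ell_\theta-\min_\theta\ell_\theta$ is integrable.

**Definition 4.** *$\mathcal M$ has the **compromise property** if for all distinct $\theta,\theta'\in\Theta$ there is $\eta\in\Theta$ with*
$$p_\eta(x)\ \ge\ \sqrt{p_\theta(x)\,p_{\theta'}(x)}\qquad\text{for all }x\in X. \tag{1}$$
*It has the **strict** compromise property if $\eta$ can be chosen to make (1) strict at every $x$.*

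**Theorem 1.** *The following are equivalent.*

*(i) $\mathcal M$ has the compromise property.*

*(ii) For every admissible $\mathcal C$, ambiguity fades away on every stable and rich path.*

*(iii) There is a full-support prior $\mu$ such that, for every $z\in X$ and $\mathcal C=\{\mu,\mu^z\}$, ambiguity fades away on every stable and rich path.*

*Moreover, if (i) fails, there are a finite set $Z\subseteq X$ and a number $a>0$ with the following property. For every full-support prior $\mu$ and $\mathcal C=\{\mu\}\cup\{\mu^z:z\in Z\}$, some path with values in $Z$ has*
$$\liminf_{t\to\infty}A_t\ge a .$$

*Proof.* See Appendix. □

The compromise property holds for convex sets of densities, by the arithmetic–geometric mean inequality. It holds for convex sets of natural parameters in an exponential family, and for convex sets of locations of a log-concave density; in both cases $\eta$ is the midpoint. It is also preserved by independent products of families.

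For Gaussian means with known covariance, the logarithm of the ratio of the two sides of (1) is affine in $x$. This forces $\eta=(\theta+\theta')/2$, so the property is equivalent to convexity of $\Theta$. For standard Cauchy densities with locations $\pm b$, letting $x\to\pm\infty$ forces $\eta=0$, and then (1) fails whenever $x^2>1+b^2/2$. Hence no Cauchy location family with two or more members has the property.

Richness cannot simply be omitted from (ii). If all models in a convex set give the same probability to some outcome, the path that repeats this outcome teaches nothing. Strictness is exactly what excludes such cases.

**Theorem 2.** *If $X$ is compact, the following are equivalent.*

*(i) $\mathcal M$ has the strict compromise property.*

*(ii) For every admissible $\mathcal C$, ambiguity fades away on every path.*

*(iii) For every admissible $\mathcal C$, $A_t\to0$ uniformly over all paths.*

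*Proof.* See Appendix. □

To compare with Massari and Newton (2019), consider a regular minimal exponential family. That is, $p_\theta(x)=\exp(\langle\theta,T(x)\rangle-\psi(\theta))$, where $T:X\to\mathbb R^d$ is continuous, $T(X)$ lies in no hyperplane, and the natural parameter space $N\supset\Theta$ is open. Call a path *interior* if the maximum likelihood estimate $\tilde\theta_t$ over all of $N$ eventually exists and stays in a compact subset of $N$. A *projection* of $\theta^*\in N$ is a minimizer over $\Theta$ of the Kullback–Leibler divergence $D(\theta^*\|\cdot)$.

**Corollary 1.** *In such a family, let $\Theta$ be the support of a probability that has a Lebesgue density.*

*(a) On a given interior path, ambiguity fades away for every admissible $\mathcal C$ if and only if every limit point of $\tilde\theta_t$ has a unique projection.*

*(b) Suppose the compromise property holds. Then, for every admissible $\mathcal C$, ambiguity fades away on every interior path. Suppose in addition that, for some $b,k>0$, some $\mu\in\mathcal C$ gives mass at least $br^k$ to every ball of radius $r\le1$ centered in $\Theta$, and that the densities $d\mu'/d\mu$, $\mu'\in\mathcal C$, exist and are uniformly Lipschitz and uniformly bounded away from zero. Then $A_t=O(\log t/t)$ on every interior path. This order cannot be improved under these assumptions.*

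*(c) Suppose the compromise property fails. Then the path in the last part of Theorem 1 can be taken to be interior. There are also $\theta^*\in N$ and two full-support priors for which $A_t$ converges to a positive constant $P_{\theta^*}$-almost surely.*

*Proof.* See Appendix. □

For iid models, the theorem of Massari and Newton is the case of the "if" part of (a) in which $\tilde\theta_t$ is eventually in $\Theta$, so that each limit point is its own projection. Part (c) shows that their smoothness conditions on the priors cannot replace the compromise property: if $\mu$ satisfies those conditions, so does each $\mu^z$.

Here we read their condition on the estimate as their proof uses it, namely as a condition on the unconstrained estimate. Uniqueness of the maximizer over $\Theta$ would not suffice. For example, take a coin whose bias lies in $[0.1,0.3]\cup[0.6,0.9]$. The constrained maximizer is unique after every nonempty history, because a tie after $m$ heads and $n$ tails would require $7^n=2^{m+2n}$. Yet a compromise between $0.3$ and $0.6$ would have to lie in $[\sqrt{0.18},\,1-\sqrt{0.28}]\subset(0.3,0.6)$. So ambiguity is permanent on some path.

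For Markov models, cycles take the place of single observations. Let $X$ be finite, fix an order $k\ge1$ and an initial state in $X^k$, and let $p_\theta(e)$ be the probability of the transition $e=(\sigma,x)$, that is, of observing $x$ in state $\sigma\in X^k$. Condition B1 now refers to these probabilities, and $A_t$ compares predictions in the current state.

**Corollary 2.** *For Markov models, the following are equivalent.*

*(i) For all $\theta,\theta'\in\Theta$ there is $\eta\in\Theta$ such that $\prod_{e\in\gamma}p_\eta(e)\ge\prod_{e\in\gamma}\sqrt{p_\theta(e)p_{\theta'}(e)}$ for every cycle of transitions $\gamma$.*

*(ii) For every admissible $\mathcal C$, ambiguity fades away on every path on which each transition has positive lower frequency.*

*Proof.* See Appendix. □

Finally, we ask when stationary data can sustain ambiguity among similar priors. Call $\mathcal C$ *comparable* if there is $R<\infty$ with $\mu'\le R\mu''$ for all $\mu',\mu''\in\mathcal C$. Full support is not required here.

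**Theorem 3.** *Let $\Theta$ be any compact subset of $N$ in an exponential family as above, and let the data have a stationary ergodic law $Q$. The following are equivalent.*

*(i) For every comparable $\mathcal C$, $\frac1t\sum_{s<t}A_s\to0$ $Q$-almost surely.*

*(ii) There are no distinct $\theta,\theta'\in\Theta$ for which the sequence $L_t(\theta)-L_t(\theta')$ is bounded in $Q$-probability.*

*Proof.* See Appendix. □

Theorem 3 needs no moment condition, mixing condition or unique best model. For instance, (ii) fails if a coin alternates between heads and tails and $\Theta$ contains two biases that sum to one. For iid data and finitely many competing models, the tendency of the posterior to favor one of several equally wrong models is studied by Yang and Zhu (2018) and Huggins and Miller (2023).

## 6 Appendix

In what follows, $\|\cdot\|$ is the supremum norm and $\hat\theta_t$ is a maximizer of $L_t$ over $\Theta$. A *limit likelihood* is a uniform limit of a subsequence of $(\lambda_t)$. By Scheffé's lemma, $\theta\mapsto p_\theta$ is uniformly continuous into $L^1(\rho)$. Given $\theta_1,\theta_2\in\Theta$, put
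$$f_x(\theta):=\ell_\theta(x)-\tfrac12\ell_{\theta_1}(x)-\tfrac12\ell_{\theta_2}(x).$$
Then $f_x(\theta_1)+f_x(\theta_2)=0$ and $d\mu_t\propto\exp(\sum_{s\le t}f_{x_s})\,d\mu$. Lemmas 1–4 appear at the end and do not rely on the theorems.

**Proof of Theorem 1**

*Proof.* (i)⇒(ii). Suppose that a limit likelihood $\lambda$ of a stable and rich path has distinct maximizers $\theta,\theta'$. Take $\eta$ as in (1) and let $\phi:=\ell_\eta-\frac12\ell_\theta-\frac12\ell_{\theta'}$. This function is continuous and nonnegative. It is not identically zero, since $\int\sqrt{p_\theta p_{\theta'}}\,d\rho<1$. It therefore exceeds a positive constant on a nonempty open set, and richness gives
$$\lambda(\eta)-\tfrac12\lambda(\theta)-\tfrac12\lambda(\theta')\ \ge\ \liminf_t\frac1t\sum_{s\le t}\phi(x_s)>0 .$$
This contradicts maximality. Lemma 1(b) now gives (ii).

(ii)⇒(iii). A compact metric space carries a full-support prior $\mu$, and $\{\mu,\mu^z\}$ is admissible.

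For the remaining claims, suppose that $\theta_1,\theta_2$ have no compromise. The open sets $\{\theta:f_x(\theta)<0\}$, $x\in X$, then cover $\Theta$. By compactness there are a finite $Z\subseteq X$ and $c>0$ such that
$$\min_{z\in Z}f_z(\theta)\le-3c\qquad\text{for all }\theta\in\Theta. \tag{2}$$
Any finite superset of $Z$ also satisfies (2). Let $M:=\max_{z\in Z}\|f_z\|$ and $\kappa:=e^{-2|Z|M}$, and define
$$\mathcal D:=\Big\{\nu\in\Delta\Theta:\min_{z\in Z}\int e^{f_z}d\nu\ge e^{-2c}\Big\},\qquad \mathcal D^+:=\kappa\mathcal D+(1-\kappa)\Delta\Theta. \tag{3}$$
Both sets are compact, and $\mathcal D\subseteq\mathcal D^+$. By (2), the vector $(f_z)_{z\in Z}$ is not almost surely constant under any member of $\mathcal D$. The same then holds for $\mathcal D^+$. Lemma 2 gives $a>0$ such that
$$\max_{z\in Z}\|p_{\nu^z}-p_\nu\|_1\ge a\qquad\text{for all }\nu\in\mathcal D^+. \tag{4}$$
For every full-support $\mu$, Lemma 3 provides a path in $Z$ with $\mu_t\in\mathcal D^+$ for all large $t$. Together with (4), this proves the last part of the theorem.

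It remains to refute (iii), which requires a rich path. Fix a full-support $\mu$ and a dense sequence $(y_j)$ in $X$, with repetitions allowed. Choose integers $1\le k_1<k_2<\cdots$ with
$$\sum_j2^{-k_j}\big(2c+\|f_{y_j}\|\big)\le c. \tag{5}$$
If $s$ is an odd multiple of $2^{k_j}$, set $x_s=y_j$. At every other date, let $x_s$ minimize $\int e^{f_z}d\mu_{s-1}$ over $z\in Z$.

This path is rich. At most $t2^{-k_j}$ of the first $t$ dates are reserved for $y_j$. Hence $\frac1t\sum_{s\le t}f_{x_s}$ has the form $\sum_z\alpha_zf_z+\sum_j\beta_jf_{y_j}$, with $\alpha_z\in[0,1]$ and $\beta_j\in[0,2^{-k_j}]$. By (5), these functions form a compact subset of $C(\Theta)$. So the path is stable.

Let $V_t:=\log\int\exp(\sum_{s\le t}f_{x_s})\,d\mu$. Since $\sum_{s\le t}f_{x_s}\ge t\lambda_t$, Lemma 1(a) gives $\liminf V_t/t\ge0$. The increment $V_s-V_{s-1}=\log\int e^{f_{x_s}}d\mu_{s-1}$ is at most $\|f_{y_j}\|$ at a date reserved for $y_j$. At other dates it is at most $M$, and it is below $-2c$ if $\mu_{s-1}\notin\mathcal D$. Using (5),
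$$V_t\le-ct+(M+2c)\,\#\{s<t:\mu_s\in\mathcal D\}.$$
Thus $\mu_t\in\mathcal D$ for a set of dates of positive lower frequency. By (4) and the finiteness of $Z$, some $z\in Z$ satisfies $\|p_{(\mu^z)_t}-p_{\mu_t}\|_1\ge a$ infinitely often. □

**Proof of Theorem 2**

*Proof.* (i)⇒(iii). Choose any history of length $t$ for each $t$. Since $X$ is compact, the corresponding $\lambda_t$ are uniformly bounded and equicontinuous. For distinct $\theta,\theta'$, strictness and compactness give $\eta$ and $c>0$ with $\lambda_t(\eta)\ge\frac12\lambda_t(\theta)+\frac12\lambda_t(\theta')+c$ for all $t$. Every limit likelihood therefore has a unique maximizer, and $A_t\to0$ by Lemma 1(b). The histories were arbitrary, so the convergence is uniform.

(iii)⇒(ii) is immediate.

(ii)⇒(i). The compromise property holds by Theorem 1. Suppose that distinct $\theta_1,\theta_2$ have no strict compromise, and let
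$$G:=\{g\in C(X):\text{ for some }\theta,\ g(x)\le f_x(\theta)\text{ for all }x\}.$$
This set is closed because $\Theta$ is compact. It is midpoint convex by (1), hence convex. It is disjoint from the open convex cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability $m$ on $X$ with $\int f_x(\theta)\,dm(x)\le0$ for all $\theta$.

Extend $\theta_1,\theta_2$ to a dense sequence $(\theta_j)$ in $\Theta$ and apply Lemma 4 to $g_j(x):=f_x(\theta_j)$. This gives a path and dates $t_J\to\infty$ such that, for each $j$,
$$M_j:=\sup_J\ \exp\sum_{s\le t_J}g_j(x_s)<\infty .$$
Choose $w_j>0$ with $\sum_jw_j=1$ and $W:=\sum_jw_jM_j<\infty$. The prior $\mu:=\sum_jw_j\delta_{\theta_j}$ has full support. Since $g_1=-g_2$,
$$\mu_{t_J}(\{\theta_1\})\ge\frac{w_1}{M_2W},\qquad \mu_{t_J}(\{\theta_2\})\ge\frac{w_2}{M_1W}\qquad\text{for all }J.$$
The probabilities that satisfy these two bounds form a compact set. Take $z$ with $p_{\theta_1}(z)\ne p_{\theta_2}(z)$. By Lemma 2, $A_{t_J}$ is bounded away from zero for $\mathcal C=\{\mu,\mu^z\}$, contrary to (ii). □

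**Proof of Corollary 1**

*Proof.* Let $I$ be the interior of the convex hull of $T(X)$, and let $\bar T_t:=\frac1t\sum_{s\le t}T(x_s)$. In a regular minimal family, $\psi$ is smooth with positive definite Hessian, and $\theta\mapsto\nabla\psi(\theta)=E_\theta T$ is a homeomorphism from $N$ onto $I$ (Brown, 1986, Chapter 2 and Theorem 3.6). Thus a path is interior exactly when $\bar T_t$ eventually stays in a compact subset of $I$. Also, on $\Theta\times\Theta$, the divergence $D(\eta\|\theta)$ lies between two positive multiples of $|\eta-\theta|^2$.

(a) An interior path is stable. Up to additive constants, its limit likelihoods are the functions $-D(\theta^*\|\cdot)$, where $\theta^*$ ranges over the limit points of $\tilde\theta_t$. Sufficiency follows from Lemma 1(b). The projections of $\theta^*$ lie in a level set of a strictly convex function, which is Lebesgue null. Every nonempty relatively open subset of $\Theta$ has positive Lebesgue measure, so the set of projections has empty interior in $\Theta$. Necessity follows from Lemma 1(c).

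(b) On an interior path there is $\varepsilon\in(0,1)$ such that $(\bar T_t-\varepsilon E_\eta T)/(1-\varepsilon)\in I$ for all $\eta\in\Theta$ and all large $t$. Given $\theta\ne\hat\theta_t$, let $\eta$ be a compromise between $\theta$ and $\hat\theta_t$. Then $\phi:=\ell_\eta-\frac12\ell_\theta-\frac12\ell_{\hat\theta_t}$ is an affine function of $T$. This affine function is nonnegative on $T(X)$, and hence on $I$. Therefore
$$-\tfrac12\lambda_t(\theta)\ \ge\ \frac1t\sum_{s\le t}\phi(x_s)\ \ge\ \varepsilon E_\eta\phi\ =\ \frac\varepsilon2\big[D(\eta\|\theta)+D(\eta\|\hat\theta_t)\big].$$
It follows that $\lambda_t(\theta)\le-c|\theta-\hat\theta_t|^2$ for some $c>0$, all $\theta$ and all large $t$. Each limit likelihood thus has a unique maximizer, and Lemma 1(b) applies.

For the rate, note that the $\lambda_t$ are uniformly Lipschitz. Integrating over the ball of radius $1/t$ around $\hat\theta_t$ gives $\int e^{t\lambda_t}d\mu\ge c't^{-k}$ for some $c'>0$. Hence
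$$\mu_t\Big\{|\theta-\hat\theta_t|^2>\frac{(k+1)\log t}{ct}\Big\}\le\frac1{c't},\qquad\text{so}\qquad\int|\theta-\hat\theta_t|^2d\mu_t=O\Big(\frac{\log t}t\Big).$$
With $h=d\mu'/d\mu$,
$$p_{\mu'_t}-p_{\mu_t}=\frac1{2\int h\,d\mu_t}\iint\big(h(\theta)-h(\theta')\big)(p_\theta-p_{\theta'})\,d\mu_t(\theta)\,d\mu_t(\theta'). \tag{6}$$
By Pinsker's inequality, $\|p_\theta-p_{\theta'}\|_1$ is at most a constant times $|\theta-\theta'|$. So (6) gives $A_t=O(\log t/t)$.

For sharpness, take the models $\mathcal N(\theta,1)$ with $\theta\in[-1,1]$. Let $\mu$ be the equal mixture of $\delta_0$ and the uniform law, and let $d\mu'=(1+\theta/2)\,d\mu$. Consider the path with sample means $\bar x_t=\sqrt{\log t/t}$. The posterior odds of the uniform component against the atom are
$$\frac12\int_{-1}^1\sqrt t\,e^{-t(\theta-\bar x_t)^2/2}\,d\theta\ \longrightarrow\ \sqrt{\pi/2}.$$
That component concentrates within $O(t^{-1/2})$ of $\bar x_t$, so the variance of $\mu_t$ is at least a constant times $\log t/t$. The derivative of $\theta\mapsto P_\theta(x_1>0)$ is bounded below by a positive constant on $[-1,1]$. Integrating (6) over $\{x>0\}$ gives a lower bound of the same order on $A_t$.

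(c) Enlarge $Z$ in (2) so that $T(Z)$ affinely spans $\mathbb R^d$. On the path from Lemma 3, every element of $Z$ has positive lower frequency, so the path is interior. Ambiguity does not fade away on it, so by (a) some $\theta^*\in N$ has at least two projections. Under $P_{\theta^*}$ we have $\bar T_t\to E_{\theta^*}T$ almost surely. Hence $\lambda_t$ converges uniformly, almost surely, to $-D(\theta^*\|\cdot)$ plus a constant. The last sentence of Lemma 1(c) completes the proof. □

**Proof of Corollary 2**

*Proof.* The transitions are the edges of a strongly connected directed graph on $X^k$. Every path is stable, and Lemma 1(a,b) holds with the same proof.

(i)⇒(ii). Up to a constant, a limit likelihood equals $\sum_em(e)\log p_\theta(e)$, where $m$ is a limit of transition frequencies. The vector $m$ is strictly positive. It is also a circulation: inflow equals outflow at each state.

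Suppose that distinct $\theta,\theta'$ are maximizers. Take $\eta$ from (i) and put $\phi(e):=\log\big(p_\eta(e)/\sqrt{p_\theta(e)p_{\theta'}(e)}\big)$. Every nonnegative circulation is a nonnegative combination of cycles, so its inner product with $\phi$ is nonnegative. Let $m_\eta$ be the stationary transition frequencies under $\eta$. Then $\langle m_\eta,\phi\rangle$ is the average of the divergence rates from $\eta$ to $\theta$ and from $\eta$ to $\theta'$, which is positive. For small $\varepsilon>0$, the vector $m-\varepsilon m_\eta$ is a nonnegative circulation. Hence $\langle m,\phi\rangle>0$, which contradicts maximality. Lemma 1(b) applies.

(ii)⇒(i). Suppose that (i) fails for $\theta_1,\theta_2$. For a closed walk $w$ based at the initial state, put
$$f_w(\theta):=\sum_{e\in w}\log\frac{p_\theta(e)}{\sqrt{p_{\theta_1}(e)p_{\theta_2}(e)}} .$$
Each $\theta$ has such a walk with $f_w(\theta)<0$: go to a cycle on which $\eta=\theta$ violates the inequality in (i), repeat it often enough, and return. By compactness, some finite set $Z$ of these walks satisfies (2). Add to $Z$ a closed walk $w_0$, based at the initial state, that uses every transition.

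Fix any full-support $\mu$. Lemma 3 gives a concatenation of walks from $Z$ in which $w_0$, and hence every transition, has positive lower frequency. At the start of every late copy of $w_0$, the posterior lies in $\mathcal D^+$.

The set $\mathcal D^+$ is compact and contains no point mass, so $\max_e\operatorname{Var}_\nu(p_\theta(e))$ is bounded away from zero on it. During a copy of $w_0$, the posterior stays above a fixed positive multiple of its starting value, and so do these variances. Hence, for some transition $e=(\sigma,x)$ and some $v>0$, there are infinitely many dates at which the state is $\sigma$ and $\operatorname{Var}_{\mu_t}(p_\theta(e))\ge v$. At these dates, $\mu$ and the prior $d\mu'\propto p_\theta(e)\,d\mu$ predict $x$ with probabilities that differ by $\operatorname{Var}_{\mu_t}(p_\theta(e))/\int p_\theta(e)\,d\mu_t\ge v$. □

**Proof of Theorem 3**

*Proof.* (i)⇒(ii). Suppose that $Y_t:=L_t(\theta)-L_t(\theta')$ is bounded in probability for distinct $\theta,\theta'$. For the two priors on $\{\theta,\theta'\}$ with odds $1$ and $2$,
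$$A_t=\|p_\theta-p_{\theta'}\|_1\,\frac{e^{Y_t}}{(1+e^{Y_t})(1+2e^{Y_t})}.$$
Thus $\inf_tE_QA_t>0$, and (i) fails by bounded convergence.

(ii)⇒(i). Fix $\mu\in\mathcal C$ and define the continuous function $S(\nu):=\iint\|p_\theta-p_{\theta'}\|_1\,d\nu\,d\nu$. Comparability gives $\mu'_t\le R^2\mu_t$ for all $\mu'\in\mathcal C$, so $A_t\le2R^2S(\mu_t)$.

By the ergodic theorem, $Q$-almost every path is generic, meaning that the empirical distributions of its shifts converge weakly to $Q$. Suppose that $\limsup\frac1t\sum_{s<t}S(\mu_s)>0$ on some generic path. We apply the Krylov–Bogolyubov averaging argument to the continuous map
$$\Phi\big((x_1,x_2,\dots),\nu\big):=\big((x_2,x_3,\dots),\nu^{x_1}\big)$$
on $X^\infty\times\Delta\Theta$. The empirical distributions of the orbit of $(x^\infty,\mu)$ are tight, because their first marginals converge and $\Delta\Theta$ is compact. A suitable subsequence converges to a $\Phi$-invariant law $\Pi$ with first marginal $Q$ and $\int S\,d\Pi>0$. Almost every ergodic component of $\Pi$ is carried by pairs whose path is generic, and so also has first marginal $Q$. We may therefore take $\Pi$ to be ergodic.

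For each $O$ in a countable base of $\Theta$, the event $\{\nu(O)>0\}$ is $\Phi$-invariant. Hence the support of $\nu$ is $\Pi$-almost surely a fixed compact set $K$. Since $\int S\,d\Pi>0$, this set has at least two points.

Write $\operatorname{osc}g:=\max_Kg-\min_Kg$. The restrictions to $K$ of all possible $L_t$ lie in one finite-dimensional space, spanned by $\psi$ and the coordinates of $\theta$. The functions in this space with $\operatorname{osc}g\le1$ are equicontinuous. So $K$ has a finite cover by nonempty relatively open sets $O_i$, on each of which every $g$ in the space varies by at most $\frac14\operatorname{osc}g$. Let $q(\nu):=\min_i\nu(O_i)$, which is $\Pi$-almost surely positive.

Let $\nu_t$ be the update of $\nu$ after $t$ observations. If $O_-$ and $O_+$ are members of the cover that contain a minimizer and a maximizer of $L_t$ on $K$, then
$$q(\nu_t)\le\frac{\nu_t(O_-)}{\nu_t(O_+)}\le\frac{\exp(-\frac12\operatorname{osc}L_t)}{q(\nu)} .$$
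Thus $\operatorname{osc}L_t\le-2\log q(\nu)-2\log q(\nu_t)$. By invariance, $q(\nu_t)$ has the same law as $q(\nu)$. So $L_t(\theta)-L_t(\theta')$ is bounded in $Q$-probability for all $\theta,\theta'\in K$, contrary to (ii). □

**Lemma 1.** *For each $t$, let a history of length $t$ be given. Suppose that the corresponding $\lambda_t$ are uniformly bounded and equicontinuous, and let $\mathcal C$ be admissible.*

*(a) $\frac1t\log\int e^{t\lambda_t}d\mu\to0$ uniformly over $\mu\in\mathcal C$.*

*(b) If every limit likelihood has a unique maximizer, then $A_t\to0$.*

*(c) Suppose that $\lambda_t\to\lambda$ along a subsequence, and that the set of maximizers of $\lambda$ has empty interior and contains distinct $\theta_1,\theta_2$. Then there are two full-support priors for which $A_t\to\|p_{\theta_1}-p_{\theta_2}\|_1$ along that subsequence. If the data are random and $\lambda_t$ converges almost surely to such a nonrandom $\lambda$, there are two nonrandom full-support priors for which this limit holds almost surely.*

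*Proof.* Parts (a) and (b) are the standard argument behind Berk (1966) and Fudenberg et al. (2023).

(a) Given $\gamma>0$, choose $\delta$ such that $\lambda_t\ge-\gamma$ on the $\delta$-ball around $\hat\theta_t$ for all $t$. Cover $\Theta$ by finitely many open $\delta/2$-balls. Every $\delta$-ball contains one of them. The mass of each is a positive lower semicontinuous function on the compact set $\mathcal C$. So all $\delta$-balls have mass at least some $b>0$ under all $\mu\in\mathcal C$, and $be^{-\gamma t}\le\int e^{t\lambda_t}d\mu\le1$.

(b) For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $t$, $\lambda_t\le-\gamma$ outside the $\varepsilon$-ball around $\hat\theta_t$. Otherwise the Arzelà–Ascoli theorem would give a limit likelihood with two maximizers at distance at least $\varepsilon$. By (a), the posterior mass outside this ball tends to zero uniformly over $\mathcal C$. Hence $\sup_{\mu\in\mathcal C}\|p_{\mu_t}-p_{\hat\theta_t}\|_1\to0$.

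(c) Let $(\eta_j)$ be a dense sequence in $\Theta$ that contains no maximizer of $\lambda$. Along the subsequence, $R_{jt}:=\max_{i=1,2}\exp(L_t(\eta_j)-L_t(\theta_i))$ tends to zero for each $j$, so its supremum $M_j$ is finite. Choose $w_j>0$ with $\sum_jw_j=\frac12$ and $\sum_jw_jM_j<\infty$. By dominated convergence, $\sum_jw_jR_{jt}\to0$. For $i=1,2$, the posterior of $\frac12\delta_{\theta_i}+\sum_jw_j\delta_{\eta_j}$ therefore gives $\theta_i$ a mass that tends to one.

In the random case, choose constants $C_j$ with $\Pr(M_j>C_j)\le2^{-j}$ and require $\sum_jw_jC_j<\infty$. By the Borel–Cantelli lemma, $\sum_jw_jM_j<\infty$ almost surely, and the same argument applies. □

**Lemma 2.** *Let $Z\subseteq X$ be finite and let $\mathcal E\subseteq\Delta\Theta$ be compact. Suppose that $(p_\theta(z))_{z\in Z}$ is not almost surely constant under any $\nu\in\mathcal E$. Then*
$$\inf_{\nu\in\mathcal E}\ \max_{z\in Z}\|p_{\nu^z}-p_\nu\|_1>0 .$$

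*Proof.* If $\nu_n\to\nu$, the densities $p_{\nu_n}$ and $p_{\nu_n^z}$ converge pointwise, and hence in $L^1$ by Scheffé's lemma. So the maximum is continuous in $\nu$, and it suffices to show that it is positive at each $\nu\in\mathcal E$. For some $z\in Z$,
$$p_{\nu^z}(z)-p_\nu(z)=\frac{\operatorname{Var}_\nu(p_\theta(z))}{p_\nu(z)}>0 .$$
Both densities are continuous, so they differ on a nonempty open set, which has positive $\rho$-measure. □

**Lemma 3.** *Let $Z$ be a finite set. Let $f_z\in C(\Theta)$, $z\in Z$, satisfy (2) with $c>0$, and suppose that $f_z(\theta_1)+f_z(\theta_2)=0$ for all $z$. Define $M$, $\kappa$, $\mathcal D$ and $\mathcal D^+$ as in (3) and the line before it. For every full-support $\mu$ there is a sequence $(z_s)$ in $Z$ such that each element of $Z$ has positive lower frequency, and $d\mu_t\propto\exp(\sum_{s\le t}f_{z_s})\,d\mu$ belongs to $\mathcal D^+$ for all large $t$.*

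*Proof.* We first allow fractional numbers of observations. Write $f=(f_z)_{z\in Z}$. For $n\in\mathbb R^Z$, let
$$F(n):=\log\int e^{\langle n,f\rangle}d\mu,\qquad d\nu_n:=e^{\langle n,f\rangle-F(n)}d\mu .$$
The function $F$ is smooth and convex, and $\nabla F(n)=\int f\,d\nu_n$. Choose $\beta>0$ with $\log|Z|\le\beta c$, and define
$$U(v):=-\frac1\beta\log\Big(\frac1{|Z|}\sum_ze^{-\beta v_z}\Big).$$
Then $U$ is concave, $U(0)=0$ and $U(v)\le\min_zv_z+c$. Its gradient is a probability vector, whose entries are at least $\delta:=e^{-2\beta M}/|Z|$ on $[-M,M]^Z$.

Let $n(\tau)$ solve
$$\dot n=\nabla U(\nabla F(n)),\qquad n(0)=0 .$$
The vector field is smooth and bounded, so the solution exists for all $\tau\ge0$. It satisfies $\sum_zn_z(\tau)=\tau$ and $\dot n_z\ge\delta$. Put $v(\tau):=\nabla F(n(\tau))$. Convexity of $F$ gives
$$\frac d{d\tau}U(v)=\langle\dot n,\nabla^2F(n)\,\dot n\rangle\ge0 .$$
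Concavity of $U$ and $U(0)=0$ give
$$\frac d{d\tau}F(n)=\langle\nabla U(v),v\rangle\le U(v).$$
Since $F(0)=0$, these two inequalities imply $F(n(\tau))\le\tau\,U(v(\tau))$.

For each $\tau$, one of $\theta_1,\theta_2$ satisfies $\langle n(\tau),f(\theta_i)\rangle\ge0$. Integrating over a neighborhood of that point gives
$$F(n(\tau))\ge-\frac{c\tau}2+\min_{i=1,2}\log\mu\Big\{\theta:\max_z|f_z(\theta)-f_z(\theta_i)|<\frac c2\Big\}.$$
The last term is finite because $\mu$ has full support. Hence $U(v(\tau))\ge-c$ for all large $\tau$, and then $\min_zv_z(\tau)\ge-2c$. By Jensen's inequality, $\nu_{n(\tau)}\in\mathcal D$ for all large $\tau$.

Now record $z$ whenever $n_z(\tau)$ reaches a positive integer, listing simultaneous records in any order. Let $\tau_t$ be the time of the $t$-th record. The number of occurrences of $z$ among the first $t$ records lies in $[n_z(\tau_t)-1,\,n_z(\tau_t)]$. Thus $\tau_t\ge t$, and each $z$ has lower frequency at least $\delta$. Moreover,
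$$\Big\|\sum_{s\le t}f_{z_s}-\langle n(\tau_t),f\rangle\Big\|\le|Z|M .$$
It follows that $\mu_t\ge\kappa\,\nu_{n(\tau_t)}$, so $\mu_t\in\mathcal D^+$ for all large $t$. □

**Lemma 4.** *Let $X$ be compact, let $m$ be a probability on $X$, and let $g_1,g_2,\ldots\in C(X)$ satisfy $\int g_j\,dm\le0$. There are a path and dates $t_1<t_2<\cdots$ such that*
$$\sum_{s\le t_J}g_j(x_s)\le j\,\|g_j\|\qquad\text{whenever }j\le J .$$

*Proof.* We use the iterated rounding method of Beck and Fiala (1981); see Beck (1981) for balancing countably many constraints. The path is built in stages and takes values in the support $X_0$ of $m$.

At stage $J$, let $g:=(g_1,\dots,g_J)$ and $b:=\int g\,dm$, and let $H$ be the convex hull of $g(X_0)$. The point $b$ lies in the relative interior of $H$. Otherwise some linear functional that is not constant on $H$ would be maximized at $b$. Its composition with $g$ would then be constant $m$-almost surely, and hence constant on $X_0$, which is a contradiction.

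Let the history built so far have length $t$, and put $y:=\sum_{s\le t}g(x_s)$. The vector $tb-y$ is parallel to the affine hull of $H$. So $b+(tb-y)/n\in H$ for some integer $n\ge J+1$. By Carathéodory's theorem, there are $\xi_1,\dots,\xi_{J+1}\in X_0$ and weights $a_i\ge0$ with sum $n$ such that, coordinate by coordinate,
$$y+\sum_ia_i\,g(\xi_i)=(t+n)\,b\le0 .$$

We round the weights as follows. If exactly $r\ge1$ of them are not integers, move those $r$ weights in a nonzero direction that preserves $\sum_ia_ig_j(\xi_i)$ for all $j\le r-1$. Stop when one of them first becomes an integer, and repeat. Each weight stays between the floor and the ceiling of its initial value.

The $j$-th sum is unchanged until at most $j$ non-integer weights remain. After that, each of these moves by at most one, so the sum changes by at most $j\|g_j\|$. Append each $\xi_i$ as many times as its rounded weight, and let $t_J$ be the new length. Some initial weight is at least one, so $t_J>t$. □
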